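# Combining cutting plane methods across blocks of variables: a four-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario decomposition of a risk-averse stochastic program produces a convex problem whose variables come in blocks with unrelated geometries. We study the general model

$$\min\ \{f(x^1,\dots,x^b)\mid x^1\in X_1,\dots,x^b\in X_b\},\tag{1}$$

where the sets $X_i$ are compact and convex, and the $i$th part of every subgradient of $f$ lies in a known symmetric compact convex set. Suppose that each block has a cutting plane method of its own, valid for arbitrary sequences of cuts, and that these methods take $D$ steps in total. We prove that (1) has a cutting plane method with $D^{4/3}$ steps, up to logarithmic factors and a constant factor in the accuracy. The bound counts oracle calls only. It has no further dependence on the dimensions or on the number of blocks.

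The exponent $4/3$ is optimal for cutting plane methods, already for two blocks, one of which is the dual set of a risk measure on a scenario tree. We also show that there are pairs of blocks on which every deterministic first-order method needs $D^{7/6}$ calls, up to logarithmic factors. Hence the deterministic oracle complexity of convex minimization is not additive over blocks.

## 1 Introduction

When a risk-averse stochastic program is decomposed by scenarios, its dual has two kinds of variables: multipliers of the nonanticipativity constraints, and a probability measure from the dual set of the risk measure. Collado, Papp and Ruszczyński [6] observed that the two kinds need not be treated alike. Their *truncated bundle method* puts a proximal term on one block and leaves the other to the cuts. They studied its convergence and reported a gain in experiments, cautioning that it might depend on the instance. Behind their method stands a general question. If every block has a good method of its own, is there a method for all blocks together whose cost is about the sum of their costs?

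The answer is yes when every block is charged its dimension, or when every block is handled by mirror descent [17]. Related results cover sums of low-dimensional functions [9] and two smooth, strongly convex blocks [11]. For blocks of different nature, the standard approach is to run one method inside the other, as in [12], and then the costs multiply. Accurate inner solves are avoided in [10] for saddle point problems with a low-dimensional block. For arbitrary blocks we know only two general devices. Nesting by means of accuracy certificates [16] gives the product of the costs. Weighted voting, familiar from online learning [1, 14], gives their sum times the reciprocal of the relative accuracy. For recent work on a single block with nonstandard geometry see [5].

In this article we will determine the worst-case price of combining cutting plane methods. Let $D$ be the total number of steps of the block methods, $\delta$ the sum of their accuracies, and $V$ the largest variation of a cut over the feasible set. Theorem 7 shows that accuracy $32\delta$ can always be reached in

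$$D\,\min\{D,\ V/\delta\}^{1/3}$$

steps, up to logarithmic factors. We make no claim about the arithmetic cost of a step. Theorem 10 shows that the exponent $1/3$ is optimal for both terms of the minimum. Theorem 11 shows that additivity also fails for deterministic methods that use function values and only have to minimize a convex function. For that problem we do not find the exact exponent of $D$, which lies between $7/6$ and $4/3$. Finally we will return to scenario decomposition.

## 2 Basics

Throughout, $C$ denotes absolute constants.

A *block* is a pair $(X,G)$ of nonempty compact convex sets in a Euclidean space, with $G=-G$. Put $\|x\|_G=\max_{g\in G}\langle g,x\rangle$. The *range* $V$ of the block is the diameter of $X$ in this seminorm.

A *cutting plane method* is a rule that chooses $x_t\in X$ as a function of $g_1,\dots,g_{t-1}\in G$. Given an accuracy $\epsilon>0$ and a set $K\subseteq X$, the method *clears $K$ in $T$ steps* if

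$$\{x\in K\mid \langle g_t,x_t-x\rangle\ge\epsilon,\ t=1,\dots,T\}=\emptyset\quad\text{for all } g_1,\dots,g_T\in G. \tag{2}$$

Let $M(X,G,\epsilon)$ be the least number of steps in which $X$ can be cleared.

This number has two interpretations. First, let $f$ be convex and $g_t\in\partial f(x_t)\cap G$. Applying (2) to a minimizer shows that some $x_t$ is $\epsilon$-optimal. Second, consider an unknown system of linear inequalities with normals in $G$ and a solution in $X$, and an oracle that returns some inequality violated by at least $\epsilon$, if there is one. Then $M(X,G,\epsilon)$ is exactly the number of trial points that a deterministic method needs, in the worst case, to reach a point with no such violation.

If $X$ has dimension $d\ge1$ and $\epsilon\le V$, the center of gravity method gives

$$M(X,G,\epsilon)\le Cd\ln(2V/\epsilon). \tag{3}$$

Indeed, each cut through the centroid keeps at most a fraction $1-1/e$ of the volume [13]. If $x$ satisfies the inequalities in (2), these cuts keep all of $x+(\epsilon/V)(X-x)$.

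We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. We will use their chain rules, the convexity of $\mathrm{KL}$, and Pinsker's inequality [7]. Jensen's inequality gives

$$\mathbb E_{\mathsf P}\ln\mathcal L\le \mathrm{KL}(\mathsf P\|\mathsf Q)\quad\text{whenever } \mathcal L>0,\ \mathbb E_{\mathsf Q}\mathcal L=1. \tag{4}$$

The following chaining estimate will be needed in Section 6.

**Lemma 1.** *Let $s_j=2^{j-1}\epsilon$, $j\ge0$. Suppose that $X$ has partitions $\mathcal C_j$ into $N_j$ cells of $\|\cdot\|_G$-diameter at most $s_j$, with $N_j=1$ for large $j$. Then*

$$M(X,G,\epsilon)\le 1+\frac2\epsilon\sum_j s_j\ln N_j .$$

*Proof.* For nonempty $K\subseteq X$, choose a point of $K$ in each cell of the common refinement that meets $K$. For a distribution $\nu$ on these points let $\nu_j$ be the induced distribution on $\mathcal C_j$. Let $\Psi(K)$ be the maximum over $\nu$ of $\sum_j s_j\,\mathrm{Ent}(\nu_j)$, where $\mathrm{Ent}$ is Shannon entropy. Then $0\le\Psi(K)\le\sum_js_j\ln N_j$.

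When $K$ remains to be cleared, the method plays the mean $\bar x$ of a maximizer $\nu$. Given $g$, put $Z(x)=\epsilon+\langle g,x-\bar x\rangle$. Suppose that $K'=K\cap\{Z\le0\}$ is nonempty, with maximizer $\nu'$.

Entropy has infinite slope at zero, so $\nu_j$ charges every cell that meets $K$. Optimality of $\nu$ then gives $\sum_js_j\sum_c(\nu_j'(c)-\nu_j(c))\ln(1/\nu_j(c))\le0$. Equivalently,

$$\Psi(K)-\Psi(K')\ge\sum_js_j\,\mathrm{KL}(\nu'_j\|\nu_j).$$

A cell of $\mathcal C_j$ containing a point with $Z>s_j$ misses $K'$. Hence $\mathrm{KL}(\nu_j'\|\nu_j)\ge\nu(Z>s_j)$. Since $\sum_js_j\mathbf 1\{Z>s_j\}\ge Z-s_0$ and $\mathbb E_\nu Z=\epsilon$, the potential drops by at least $\epsilon/2$. □

## 3 A Problem With Several Blocks

Let $(X_i,G_i)$, $i=1,\dots,b$, be blocks with accuracies $\epsilon_i>0$. Define

$$X=\prod_iX_i,\qquad G=\prod_iG_i,\qquad \delta=\sum_i\epsilon_i,\qquad D=\sum_iM(X_i,G_i,\epsilon_i),$$

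and let $V$ be the range of $(X,G)$. Note that $b\le D$.

If $\langle g,x_t-x\rangle\ge\delta$, then $\langle g^i,x_t^i-x^i\rangle\ge\epsilon_i$ for some $i$. If the oracle named this block, we could pass the cut to its method and finish in $D$ steps. The difficulty is that the block is not named.

A *forecaster* is a function $\tau$ that assigns real numbers to finite sequences of elements of $G$. We say that $\tau$ *tracks* $x$ along $g_1,\dots,g_N$ if

$$|\tau(g_1,\dots,g_t)-\langle g_t,x\rangle|\le\delta,\qquad t=1,\dots,N.$$

The next lemma adapts the construction of experts in [3]. It is the only place where the upper bound uses the block methods.

**Lemma 2.** *For every $N$ there is a set $\mathcal E_N$ of at most $(3DN)^D$ forecasters such that every $x\in X$ is tracked along every sequence of length $N$ by some member of $\mathcal E_N$.*

*Proof.* Start an optimal method in each block, and let $\hat x^i$ denote its current point. At time $t$, as long as some block satisfies $|\langle g_t^i,\hat x^i-x^i\rangle|\ge\epsilon_i$, give its method the cut $\pm g^i_t$, with the sign for which $x^i$ satisfies the inequality in (2). Then forecast $\sum_i\langle g^i_t,\hat x^i\rangle$.

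By (2), block $i$ receives fewer than $M(X_i,G_i,\epsilon_i)$ cuts. The forecast at time $t$ is determined by $g_1,\dots,g_t$ and the list of triples (time, block, sign) used. There are at most $(2bN+1)^D$ such lists. □

## 4 The Dual

In this section we will show that if no short method exists, then there is a random point whose conditional mean is cut off at every step.

Consider a finite rooted tree with all leaves at depth $T$. The edges leaving each inner node carry positive probabilities that sum to one. Every edge $e$ carries a vector $g_e\in G$, and every leaf carries a point of $X$. Let $Y$ be the point reached by a random walk down the tree, and let $\bar Y_v$ be its mean when the walk starts at node $v$. We say that the tree has *margin* $\gamma$ if

$$\langle g_e,\bar Y_v-Y\rangle\ge\gamma$$

whenever $e$ leaves $v$ and $Y$ is the point at a leaf below $e$.

**Lemma 3.** *If $K\subseteq X$ cannot be cleared in $T$ steps at accuracy $\epsilon$, then there is a tree of depth $T$ and margin $\epsilon/2$ whose points lie in $K$.*

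*Proof.* For $T=0$ the set $K$ is nonempty, and one leaf suffices. Let $T\ge1$, and let $x_1,\dots,x_N\in X$ be an $\epsilon/4$-net of $X$ in $\|\cdot\|_G$. For each $i$ there is $g_i\in G$ such that $\{x\in K\mid\langle g_i,x_i-x\rangle\ge\epsilon\}$ cannot be cleared in $T-1$ steps. By induction this set has a tree, whose mean we call $\bar Y_i$.

Let $w_i(x)$ be weights that sum to one and are proportional to $(\epsilon/2-\|x-x_i\|_G)_+$. They are continuous on $X$. Brouwer's theorem gives $x\in X$ with $x=\sum_iw_i(x)\bar Y_i$. Whenever $w_i(x)>0$, attach the $i$th tree to a new root by an edge with vector $g_i$ and probability $w_i(x)$. The mean at the root is $x$, and $\|x-x_i\|_G<\epsilon/2$ for every attached tree. □

From here until Theorem 7 we assume that $V\ge\delta$. Put

$$\kappa=\min\{D,V/\delta\},\qquad L=\log_2(C_0DV/\delta),\qquad T=\lceil L^8D\kappa^{1/3}\rceil, \tag{5}$$

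where $C_0$ is a sufficiently large absolute constant. The constants $C$ below do not depend on $C_0$. We suppose that $M(X,G,32\delta)>T$ and will derive a contradiction. After scaling $G$ and the accuracies we may take $\delta=1/16$. Lemma 3 then provides a tree of depth $T$ and margin $1$.

We generate the walk in a particular way. At time $t$, at the current node $v$:

**Step 1.** Draw an edge $e$ leaving $v$, and put $g_t=g_e$.

**Step 2.** Toss a fair coin $\sigma_t\in\{0,1\}$. If $\sigma_t=0$, follow $e$. If $\sigma_t=1$, draw an edge independently and follow it.

This does not change the law of the walk. Let $\pi$ denote the complete *history* of edges and coins, and let $\mathcal F_t$ denote the history up to and including Step 1 at time $t$. Define the affine functions

$$Z_t(x)=1+\langle g_t,x-\bar Y_v\rangle,\qquad \ell_t=Z_t/\alpha_t,\qquad\text{where }\alpha_t=\mathbb E\big[|Z_t(Y)|\ \big|\ \mathcal F_t,\sigma_t=1\big].$$

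They are determined by $\mathcal F_t$. Given $\mathcal F_t$ and $\sigma_t=1$, the mean of $Z_t(Y)$ is $1$. Hence $\alpha_t\ge1$ and

$$\ell_t(Y)\le0\ \text{ if }\sigma_t=0,\qquad \mathbb E\big[\sigma_t|\ell_t(Y)|\,\big|\,\mathcal F_t\big]=\tfrac12,\qquad \mathbb E\big[\ell_t(Y)_+\,\big|\,\sigma_t=1\big]\ge\tfrac12 . \tag{6}$$

Let $k$ run over the powers of two in $[1/4,V+1]$. There are at most $L$ of them, and $z_+\le\frac14+\sum_kk\,\mathbf 1\{z\ge k\}$ for $z\le V+1$. By (6), $\sum_kk\,\mathbb P(\ell_t(Y)\ge k)\ge1/8$ for every $t$. We can therefore fix one $k$ for which the events $J_t=\{\ell_t(Y)\ge k\}$, called *jumps*, satisfy

$$\sum_{t=1}^T\mathbb P(J_t)\ge\frac{T}{8Lk},\qquad \mathbb P(J_t\mid\mathcal F_t)\le\frac1{2k}. \tag{7}$$

The second inequality is Markov's.

A jump at time $t$ implies $\sigma_t=1$. An observer who foresees the jumps thus foresees about $T/k$ fair coins, and must hold that much information about $\pi$. We will construct such an observer with too little information.

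## 5 The Upper Bound

We will use the parameters

$$n=\lceil k^{2/3}/L\rceil,\quad H=D\ln(3DnT),\quad h=4\lceil H\rceil,\quad H'=128Lh,\quad \theta=\frac kL\sqrt{\frac TH}.$$

Since $1/4\le k\le2V/\delta$, they satisfy

$$n\delta\le \frac k4,\quad n\le4k^{2/3},\quad n-1\le \frac kL,\quad H\le CLD,\quad H'\le CL^2D,\quad \theta\ge k. \tag{8}$$

Both $\mathcal E_T$ and $\mathcal E_{nT}$ have at most $e^H$ members.

### 5.1 Locating the jumps

First we show that very large jumps are concentrated on a small set of histories. Let $\Sigma=\sum_t\sigma_t|\ell_t(Y)|$, so that $\mathbb E\Sigma=T/2$. If $k\ge H'$, let $B=\{\Sigma\ge Tk/H'\}$. Otherwise let $B$ be the set of all histories. In both cases

$$\beta:=\mathbb P(B)\le\min\{1,H'/k\}. \tag{9}$$

**Lemma 4.** *We have $\sum_t\mathbb P(J_t\setminus B)\le T/(16Lk)$. In particular, $\beta>0$.*

*Proof.* Suppose that the inequality fails, so that $k\ge H'$. Call $t$ *marked* if $\mathbb P(J_t\setminus B\mid\mathcal F_t)>0$. By (7) the expected number of marked times exceeds $T/(8L)$. Since $\sigma_t$ is independent of $\mathcal F_t$, some history has a set $S$ of at least $T/(16L)\ge2h$ marked times with $\sigma_t=1$. Fix this history.

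For $t\in S$ there is a history in $J_t\setminus B$ that agrees with ours through $\mathcal F_t$. Its end point $x_t$ satisfies

$$\ell_t(x_t)\ge k,\qquad \sum_{s\in S,\ s<t}|\ell_s(x_t)|\le Tk/H'.$$

Choose a uniformly random subset of $S$ of size $2h$. The expected sum of $|\ell_s(x_t)|$ over its pairs $s<t$ is at most

$$|S|\cdot\frac{Tk}{H'}\cdot\Big(\frac{2h}{|S|}\Big)^2\le\frac{hk}2 .$$

Fix a subset meeting this bound, and keep the $h$ indices $s$ with the smallest sums over $t$. This gives $S'\subseteq S$ of size $h$ with $\sum_{t\in S',\,t>s}|\ell_s(x_t)|\le k/2$ for every $s\in S'$.

For each $A\subseteq S'$ of size $h/2$, let $x_A\in X$ be the average of the points $x_t$, $t\in A$. Let $A\ne A'$, and let $s$ be the least element of their symmetric difference. Then

$$|\langle g_s,x_A-x_{A'}\rangle|\ge|\ell_s(x_A)-\ell_s(x_{A'})|\ge\frac2h\Big(k-\frac k2\Big)>2\delta .$$

No forecaster tracks two of these points along $g_1,\dots,g_T$. There are $\binom h{h/2}\ge2^{h/2}>e^H$ of them, which contradicts Lemma 2. □

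### 5.2 Hiding the point in a sum

A forecaster for $Y$ may carry $H$ units of information about $\pi$, which is too much. A forecaster for a sum of $n$ independent points carries only $H/n$ units about a suitable summand. Similar entropy increments appear in the study of random walks on groups [15].

**Lemma 5.** *Let $\pi$ have the law $\mathbb P(\cdot\mid B)$. There are a random point $W\in(n-1)X$ independent of $\pi$, a finitely valued random variable $\tau$ with $I(\pi;\tau)\le H/n$, and numbers $\tau_t$ determined by $\tau$ and $\mathcal F_t$, such that*

$$|\tau_t-u_t-\ell_t(Y)|\le n\delta,\qquad\text{where } u_t=\langle g_t,W\rangle/\alpha_t,\quad t=1,\dots,T. \tag{10}$$

*Proof.* Draw independent histories $\pi^1,\dots,\pi^n$ from $\mathbb P(\cdot\mid B)$, with end points $Y^1,\dots,Y^n$, and concatenate their sequences $(g_t)$. Let $\tau$ be the first member of $\mathcal E_{nT}$, in a fixed order, that tracks $\frac1n\sum_iY^i\in X$ along the concatenation. By the chain rule,

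$$\sum_jI(\pi^j;\tau\mid\pi^1,\dots,\pi^{j-1})\le H.$$

Fix $j$ and values of $\pi^1,\dots,\pi^{j-1}$ for which the conditional information is at most $H/n$. Put $\pi=\pi^j$ and $W=\sum_{i\ne j}Y^i$.

The forecast $\hat p_t$ of $\tau$ at position $(j-1)T+t$ is determined by $\tau$ and $\mathcal F_t$. It satisfies $|n\hat p_t-\langle g_t,W+Y\rangle|\le n\delta$. Take $\tau_t=(n\hat p_t+1-\langle g_t,\bar Y_v\rangle)/\alpha_t$, where $v$ is the current node. □

The formulas for $u_t$ and $\tau_t$ make sense for every history, whether or not it belongs to $B$.

### 5.3 Learning the other summands

To read the jumps from (10), the observer needs $u_t$. We let the observer learn it from noisy past values.

Let $\xi$ have the logistic density $e^{-\psi(z)}$, where $\psi(z)=2\ln(2\cosh(z/2))$. Let $\Gamma_u$ be the law of $u+\theta\xi$. Since $|\psi'|\le1$, $\psi''\le1/2$ and $\mathbb E\psi'(\xi)=0$,

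$$\mathrm{KL}(\Gamma_u\|\Gamma_{u'})\le\min\Big\{\frac{|u-u'|}\theta,\ \frac{(u-u')^2}{4\theta^2}\Big\}. \tag{11}$$

Let $\Gamma$ be any law with a positive density and median $\hat u$. Pinsker's inequality, applied to the half line below $\hat u$, gives

$$\mathrm{KL}(\Gamma_u\|\Gamma)\ge\tfrac12\tanh^2\frac{|\hat u-u|}{2\theta}\ge\frac{k^2}{200\,\theta^2}\qquad\text{if }|\hat u-u|\ge \frac k4. \tag{12}$$

After each time $t$ with $\sigma_t=1$, the observer receives the *label* $y_t=u_t+\theta\xi_t$, with independent noise.

**Lemma 6.** *There are estimates $\hat u_t$, computed from $\mathcal F_t$ and the earlier labels, with the following property. For a fixed history let $e_t$ be the probability, over $W$ and the noise, that $|\hat u_t-u_t|\ge k/4$. Call $t$ hard if $e_t>1/10$. Then $e_t$ is determined by $\mathcal F_t$, and the expected number of hard times under $\mathbb P$ is at most $T/(16L)$.*

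*Proof.* If $n=1$, then $W=0$ and we take $\hat u_t=0$. Otherwise fix a history. Associate with each $\tau'\in\mathcal E_T$ the model in which the labels are independent with centers $(n-1)\tau'(g_1,\dots,g_t)/\alpha_t$. Mix these models uniformly. Let $\hat u_t$ be the median, under the mixture, of a label at time $t$ given the earlier labels. This definition uses no part of the history beyond $\mathcal F_t$. The same is therefore true of $e_t$.

For fixed $W$, some $\tau'$ tracks $W/(n-1)$. By (11), the relative entropy of the true law of the labels with respect to the mixture is at most $H+T(n-1)^2\delta^2/(4\theta^2)$. The chain rule, (12) and (8) give

$$\sum_t\sigma_te_t\le\frac{200\,\theta^2H}{k^2}+\frac{50\,T(n-1)^2\delta^2}{k^2}\le\frac{201\,T}{L^2}.$$

Under $\mathbb P$ the coin $\sigma_t$ is independent of $e_t$. So the expected number of hard times is at most $4020\,T/L^2\le T/(16L)$. □

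### 5.4 The number of steps

We can now prove the main result.

**Theorem 7.** *For any blocks and accuracies with $V\ge\delta$,*

$$M(X,G,32\delta)\ \le\ C\,D\,\min\{D,\ V/\delta\}^{1/3}\,\ln^8(2DV/\delta).$$

*In particular, this many oracle calls suffice to solve (1) to accuracy $32\delta$, for every convex $f$ whose oracle returns values and subgradients in $G$.*

If $V<\delta$, one step suffices.

*Proof.* It remains to contradict the assumption made after (5). Let $N$ be the number of jumps at times that are not hard. By (7) and Lemmas 4 and 6,

$$\mathbb E[N\mathbf 1_B]\ge\frac T{8Lk}-\frac T{16Lk}-\frac T{32Lk}=\frac T{32Lk}. \tag{13}$$

Let $r=\lceil7\ln T\rceil$. We define two laws for a history together with $r$ pairs $(\tau^i,y^i)$.

- Under $\mathsf P$, the history has law $\mathbb P(\cdot\mid B)$. Given the history, the triples $(W^i,\tau^i,y^i)$ are independent copies of the triple $(W,\tau,y)$ constructed above.
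- Under $\mathsf Q$, the history has law $\mathbb P$. The $\tau^i$ are independent of it and of each other, with the marginal law of $\tau$. The labels are $y_t^i=\tau^i_t+\theta\xi^i_t$ for $\sigma_t=1$.

Compute $\hat u^i_t$ from the labels $y^i$ as in Lemma 6. Let $A_t=1$ if $t$ is not hard and $\tau^i_t-\hat u^i_t>k/2$ for more than half of the indices $i$. Otherwise let $A_t=0$. Put

$$\mathcal L=\prod_{t=1}^T\big(1+A_t(\sigma_t-\tfrac12)\big).$$

Under $\mathsf Q$, the coin $\sigma_t$ is independent of $A_t$ and of the earlier factors. Therefore $\mathbb E_{\mathsf Q}\mathcal L=1$.

We next bound $\ln\mathcal L$ from below under $\mathsf P$. Fix the history, and call copy $i$ *accurate* at time $t$ if $|\hat u^i_t-u^i_t|<k/4$. By (8) and (10), an accurate copy satisfies $|\tau^i_t-\hat u^i_t-\ell_t(Y)|<k/2$. By Hoeffding's inequality, more than half of the copies are accurate at every time that is not hard, except with probability $Te^{-0.32r}\le1/T$. On this event, $A_t=1$ at each jump counted by $N$, and $A_t=0$ whenever $\sigma_t=0$. Thus $\ln\mathcal L\ge N\ln(3/2)$. Since always $\ln\mathcal L\ge-T\ln2$,

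$$\mathbb E_{\mathsf P}\ln\mathcal L\ge\tfrac15\,\mathbb E[N\mid B]-1. \tag{14}$$

Now we bound the relative entropy. By (10), $|u_t-\tau_t|\le2\max\{|\ell_t(Y)|,n\delta\}$, so (11) gives

$$\mathrm{KL}(\Gamma_{u_t}\|\Gamma_{\tau_t})\le\frac{2|\ell_t(Y)|}\theta+\frac{n^2\delta^2}{\theta^2}.$$

Apply the chain rule to the history, the variables $\tau^i$, and the labels, and use convexity to average over $W^i$. We obtain

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\ln\frac1\beta+r\left(\frac Hn+\frac{Tn^2\delta^2}{\theta^2}+\frac{2\,\mathbb E[\Sigma\mid B]}\theta\right). \tag{15}$$

By the choice of $n$ and $\theta$, the first two terms in parentheses sum to at most $L^2Hk^{-2/3}$. The balance between them is the source of the exponent $1/3$.

Combine (4), (14) and (15), and multiply by $\beta k$. With (13) and $\mathbb E\Sigma=T/2$, this yields

$$\frac T{160L}\le k\beta\Big(1+\ln\frac1\beta\Big)+rL^2H\,\beta k^{1/3}+rL\sqrt{TH}.$$

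The function $z(1+\ln(1/z))$ increases on $(0,1]$, so by (9) the first term is at most $CLH'$. Again by (9),

$$\beta k^{1/3}\le\min\{k,H'\}^{1/3}\le CL^{2/3}\kappa^{1/3}.$$

Using $r\le CL$, (8) and (5), we conclude that

$$\frac T{160L}\le C\big(L^3D+L^{14/3}D\kappa^{1/3}+L^{5/2}\sqrt{TD}\big)\le CTL^{-3/2}.$$

This is false when $C_0$, and hence $L$, is large enough. □

## 6 Lower Bounds

We will split the identity matrix into a part of low rank and a part with small entries. One block will carry the first part, and it is easy because its dimension is low. A set of probability measures on a scenario tree will carry the second part, and it is easy because its cuts are small.

### 6.1 A dual set on a scenario tree

Let $q\ge5$ be a prime and $m=q^3$. Let $\mathcal I$ be the set of the $m$ polynomials of degree at most two over $\mathbb F_q$. We use a centered version of the vectors of DeVore [8]:

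$$a_i(x,y)=q^{-1/2}\big(\mathbf 1\{y=i(x)\}-1/q\big),\qquad (x,y)\in\mathbb F_q^2,\quad i\in\mathcal I.$$

Then $a_i\in\mathbb R^{q^2}$ and $\sum_ia_i=0$. If $i$ and $j$ agree at exactly $c$ points, then $\langle a_i,a_j\rangle=(c-1)/q$. In particular $\|a_i\|\le1$. Define the matrix $R$ by

$$\langle a_i,a_j\rangle+R_{ij}=\mathbf 1\{i=j\}-1/m. \tag{16}$$

Distinct polynomials agree at no more than two points, so $|R_{ij}|\le2/q$ for all $i,j$. Also $\sum_iR_{ij}=0$.

Fix an integer $P\ge1$. A *scenario* is a sequence $\omega=(\omega_1,\dots,\omega_q)$ with $\omega_t=(\omega_{t,1},\dots,\omega_{t,P})\in\mathcal I^P$. A *node of stage $t$* is an initial segment $v=(\omega_1,\dots,\omega_{t-1})$, where $1\le t\le q$. Let $\mathcal A_P$ be the set of all probability measures on the scenarios. It is the dual set of the worst-case risk measure. We write $\mu(v)$ for the mass of the scenarios passing through $v$.

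For a node $v$ of stage $t$, $p\le P$ and $i\in\mathcal I$, define the cost vector

$$c_{v,p,i}(\omega)=\mathbf 1\{\omega\text{ passes through }v\}\;R_{i,\omega_{t,p}}.$$

Let $\mathcal G_P$ be the convex hull of the vectors $\pm c_{v,p,i}$.

**Lemma 8.** *For $0<\zeta\le1$, the set $\{Ry\mid y\ge0,\ \|y\|_1\le1\}$ can be covered by $\exp(C\zeta^{-1}\ln^2(q/\zeta))$ balls of radius $\zeta$ in the maximum norm.*

*Proof.* Suppose first that $\zeta\ge q^{-2}$. We use Maurey's sampling argument [18]. The vector $Ry$ is a convex combination of zero and the columns of $R$. By Hoeffding's inequality and a union bound over its $m$ entries, it lies within $\zeta$ of an average of

$$\lceil8\ln(4m)/(q\zeta)^2\rceil\le\lceil8\ln(4m)/\zeta\rceil$$

of these $m+1$ vectors.

Suppose now that $\zeta<q^{-2}$. By (16),

$$(Ry)_i=y_i-\|y\|_1/m-\Big\langle a_i,\sum_jy_ja_j\Big\rangle .$$

Round the entries of $y$ down to multiples of $\zeta/3$. There are at most $(m+1)^{3/\zeta}$ results. Round $\|y\|_1$ in the same way. Replace $\sum_jy_ja_j$ by a point of a $\zeta/3$-net of the unit ball of $\mathbb R^{q^2}$. Such a net needs at most $(9/\zeta)^{q^2}$ points, and $q^2<1/\zeta$. □

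**Proposition 9.** *For $0<\epsilon\le1$ we have $M(\mathcal A_P,\mathcal G_P,\epsilon)\le CP\,\epsilon^{-1}\ln^3(q/\epsilon)$.*

*Proof.* Let $0<s\le1$ and $\mu\in\mathcal A_P$. Call a node *heavy* if $\mu(v)>qs$. Complete scenarios are never called heavy. There are at most $1/s$ heavy nodes, and the parent of a heavy node is heavy.

For a heavy node $v$, let $w_v$ be the total mass of its children that are not heavy. Round it up to a positive multiple $\bar w_v$ of $s$. Since $\sum_vw_v\le1$, we have $\sum_v\bar w_v\le2$. Let $y_{v,p}(j)$ be the part of the mass $w_v$ on which the $p$th component of the next outcome equals $j$.

We encode $\mu$ by the following data:

- the heavy nodes, each described by its parent and its last outcome;
- their masses, rounded to multiples of $s^2$, and the numbers $\bar w_v$;
- for each heavy $v$ and each $p$, an approximation of $Ry_{v,p}$ within $s$, obtained from Lemma 8 with $\zeta=s/\bar w_v$.

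The logarithm of the number of codes is at most $CPs^{-1}\ln^2(q/s)$.

The code determines every $\langle c_{v,p,i},\mu\rangle$ within $2s$. If $v$ is not heavy, this number has absolute value at most $2s$. If $v$ is heavy, the contribution of its heavy children and that of its other children are each known within $s$. Measures with the same code therefore form a cell of diameter at most $4s$. The whole set $\mathcal A_P$ has diameter less than $1$, and Lemma 1 gives the result. □

### 6.2 Cutting plane methods

In the next two theorems the block methods may be required to be more accurate than the joint method by any fixed factor. The constant $C_\eta$ depends only on $\eta$.

**Theorem 10.** *Let $q\ge5$ be prime, $P\ge1$, and $\epsilon=q^{-3}$. There are two blocks whose product has range at most $3$ and which satisfy, for every $\eta\in(0,1]$,*

$$M(X_1,G_1,\eta\epsilon)+M(X_2,G_2,\eta\epsilon)\le C_\eta Pq^3\ln^3q,$$

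$$M(X_1\times X_2,G_1\times G_2,\epsilon)>Pq(q^3-1).$$

*Proof.* Let $X_1$ consist of the vectors $u=(u_{t,p})_{t\le q,\,p\le P}$ with each $u_{t,p}$ in the unit ball of $\mathbb R^{q^2}$. Let $G_1=\{g\mid\sum_{t,p}\|g_{t,p}\|\le1\}$, and let $(X_2,G_2)=(\mathcal A_P,\mathcal G_P)$. The range is at most $2+4/q$. The first inequality follows from (3) and Proposition 9.

For the second, we play against a given method and fix the components $\omega_{t,p}$ one at a time, stage by stage. Let $v$ be the node formed by the completed stages, and let $(t,p)$ be the current component. The $m$ linear functions

$$h_i(u,\mu)=\langle a_i,u_{t,p}\rangle+\langle c_{v,p,i},\mu\rangle,\qquad i\in\mathcal I,$$

sum to zero. We answer each trial point with the gradient of some $h_i$ that is nonnegative there. After $m-1$ answers some index is still unused, and we make it $\omega_{t,p}$.

At the end let $u^*_{t,p}=a_{\omega_{t,p}}$, and let $\mu^*$ be the unit mass at $\omega$. By (16), every function used in an answer equals $-1/m$ at $(u^*,\mu^*)$. This point satisfies all $Pq(m-1)$ inequalities in (2). □

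Take $\eta=1/64$, so that $\epsilon=32\delta$. For $P=1$, Theorem 10 gives the lower bound $D^{4/3}$ up to logarithmic factors. For general $P$ it gives $D(V/\delta)^{1/3}$, up to logarithmic factors, with $D$ arbitrarily large compared with $V/\delta$. Thus neither exponent in Theorem 7 can be lowered.

### 6.3 Convex minimization

The answers in the last proof need not be subgradients of one convex function, because a late cut may be the largest one at an early trial point. We will correct this by rotating the first block at random and adding a term that hides the later stages. The term is modeled on the wall function of [4], and the argument uses a resisting oracle in the sense of [17].

A *first-order method* queries points of the feasible set and receives the value of $f$ and a subgradient. We count its output as a query.

**Theorem 11.** *For every sufficiently large prime $q$, with $\epsilon=q^{-3}/4$, there are two blocks such that the following holds.*

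1. *For every $\eta\in(0,1]$, $\;M(X_1,G_1,\eta\epsilon)+M(X_2,G_2,\eta\epsilon)\le C_\eta\,q^6\ln^5q$.*
2. *For every deterministic first-order method there is a convex piecewise linear function, with subgradients in $G_1\times G_2$, for which none of the first $q^7$ queries is $\epsilon$-optimal on $X_1\times X_2$.*

*Proof.* Put

$$P=q^3\lceil128\ln q\rceil^2,\quad N=\lfloor Pm/8\rfloor,\quad T=qN,\quad\gamma=\frac1{4mT},\quad\vartheta^2=\frac1{4mq\sqrt{Pq}}.$$

Then $T\ge q^7$. Let $X_1$ and $G_1$ be the centered Euclidean balls of radii $\sqrt{Pq}$ and $2$ in $\mathbb R^{2Pq^3}$. Let $(X_2,G_2)=(\mathcal A_{2P},\mathcal G_{2P})$. Assertion 1 follows from (3) and Proposition 9.

Draw a scenario $\omega$ uniformly, and write $v_t=(\omega_1,\dots,\omega_{t-1})$. Independently draw isometries $U_{t,p}:\mathbb R^{q^2}\to\mathbb R^{2Pq^3}$, $t\le q$, $p\le P$, as disjoint groups of columns of a uniformly random orthogonal matrix. Let $E_t$ be the span of the ranges of the $U_{s,p}$ with $s\le t$. For $p\le P$ define

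$$h_{t,p,i}(u,\mu)=\langle U_{t,p}a_i,u\rangle+\langle c_{v_t,p,i},\mu\rangle .$$

Let $x^*=(u^*,\mu^*)$, where $u^*=\sum_{t\le q,\,p\le P}U_{t,p}a_{\omega_{t,p}}\in X_1$ and $\mu^*$ is the unit mass at $\omega$. As before, $\sum_ih_{t,p,i}=0$, and $h_{t,p,i}(x^*)=-1/m$ for $i\ne\omega_{t,p}$.

The $k$th query $x_k=(u_k,\mu_k)$ belongs to stage $t=\lceil k/N\rceil$. We answer it as follows.

**Step 1.** Let $(p_k,i_k)$ maximize $h_{t,p,i}(x_k)$ over $p\le P$ and $i\ne\omega_{t,p}$, with ties broken in a fixed order.

**Step 2.** Write the projection of $u_k$ on $E_t^\perp$ as $\varrho_kz_k$, where $\varrho_k$ is its norm. Take $z_k=0$ if $\varrho_k=0$.

**Step 3.** Define

$$\phi_k(u,\mu)=h_{t,p_k,i_k}(u,\mu)+(q-t)\vartheta\langle z_k,u\rangle-k\gamma .$$

Return the value at $x_k$ of $\max_{j\le k}\phi_j$ and the gradient of its first active piece.

Let $f=\max_{k\le T}\phi_k$. Since $q\vartheta\le1$, its subgradients lie in $G_1\times G_2$. We claim that, with positive probability, every query $k$ and its stage $t$ satisfy:

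(a) $h_{t,p_k,i_k}(x_k)\ge0$;

(b) $\mu_k(v_{t+1})\le\gamma$;

(c) $\langle z_k,U_{s,p}a_i\rangle\le\vartheta$ for all $s>t$, $p\le P$ and $i\in\mathcal I$, and $\langle z_k,u^*\rangle\le\vartheta\sqrt{Pq}$.

For (a), condition on the isometries and on $v_t$. Step 1 can be carried out by going through the pairs $(p,i)$ in decreasing order of value and testing whether $\omega_{t,p}=i$, without ever repeating a test. Each query causes at most one negative test. For every $p$, some pair $(p,i)$ has a nonnegative value. So if (a) fails in stage $t$, there have been $P$ positive tests among at most $N+P$ tests. The positions of the positive tests determine the whole sequence of tests up to the last of them, and hence $\omega_{t,1},\dots,\omega_{t,P}$. The probability of failure in stage $t$ is therefore at most

$$\binom{N+P}Pm^{-P}\le\Big(\frac e8+\frac em\Big)^P\le2^{-P}.$$

For (b), the queries of stage $t$ do not depend on the last $P$ components of $\omega_t$. Hence $\mathbb E\mu_k(v_{t+1})\le m^{-P}$. By Markov's inequality, (b) fails for some $k$ with probability at most $Tm^{-P}/\gamma$.

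For (c), condition on $\omega$ and on the isometries of stages up to $t$. This determines $z_k$. The vectors $U_{s,p}a_i$ with $s>t$, and the projection of $u^*$ on $E_t^\perp$, have uniformly distributed directions in $E_t^\perp$. Their norms are at most $1$ and $\sqrt{Pq}$, respectively. In dimension $d$, the cap $\{\langle z,\cdot\rangle>\vartheta\}$ of the unit sphere has measure at most $e^{-d\vartheta^2/2}$ [2]. Here $d\ge Pq^3$, so each inequality fails with probability at most $q^{-16}$. There are $O(q^{14}\ln^4q)$ inequalities. This proves the claim for large $q$.

Fix an outcome satisfying (a), (b) and (c). We show that $\phi_j(x_k)<\phi_k(x_k)$ whenever $j>k$. Let $t$ be the stage of $k$. Since $z_j\perp E_t$, we have $\langle z_j,u_k\rangle\le\varrho_k$. If $j$ also belongs to stage $t$, the inequality follows from Step 1. If $j$ belongs to a stage $s>t$, then (b), (c) and (a) give

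$$\phi_j(x_k)\le\vartheta\varrho_k+\frac{2\gamma}q+(q-s)\vartheta\varrho_k-j\gamma<(q-t)\vartheta\varrho_k-k\gamma\le\phi_k(x_k).$$

Thus $f$ coincides with $\max_{j\le k}\phi_j$ near $x_k$, and all answers were valid for $f$. Finally, for every $k\le T$,

$$f(x_k)\ge-T\gamma=-\frac1{4m},\qquad f(x^*)\le-\frac1m+q\vartheta^2\sqrt{Pq}=-\frac3{4m}.$$

Every query has error at least $2\epsilon$. □

Convex minimization on either block alone takes at most $M(X_i,G_i,\epsilon)$ calls. Theorem 11 therefore shows that the ordinary deterministic oracle complexity of a product can exceed the sum of those of its factors by a polynomial factor.

## 7 Applying the Results to Scenario Decomposition

Consider scenarios $i=1,\dots,N$ with probabilities $p_i$, continuous convex costs $F_i$ on a compact convex set $X_0$, and a coherent risk measure $\rho$. The dual function of [6] is

$$\varphi(\lambda,\mu)=\sum_{i=1}^Np_i\min_{x_i\in X_0}\big[\mu_iF_i(x_i)+\lambda_i^\top x_i\big].$$

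It is maximized over $\Lambda\times\partial\rho(0)$, where $\Lambda$ is a compact convex set of multipliers with $\sum_ip_i\lambda_i=0$. One round of scenario subproblems returns the value of $\varphi$ and a supergradient with parts $(p_ix_i)_i$ and $(p_iF_i(x_i))_i$. Let $G_\lambda$ and $G_\mu$ be the symmetric convex hulls of all vectors of these two forms, and put

$$D=M(\Lambda,G_\lambda,\epsilon/64)+M(\partial\rho(0),G_\mu,\epsilon/64).$$

The first term is the number of steps needed for the multipliers alone, as in a risk-neutral problem. The second is the number needed for the measure alone. Applying Theorem 7 to $-\varphi$ gives the following.

**Corollary 12.** *Let $V$ be the range of the product of these two blocks, and let $0<\epsilon\le V$. For every coherent risk measure, an $\epsilon$-maximizer of $\varphi$ on $\Lambda\times\partial\rho(0)$ can be found in $CD^{4/3}\ln^8(2DV/\epsilon)$ rounds of scenario subproblems.*

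The functions in Theorem 11 are also Lagrangian duals. If $y$ ranges over the simplex of weights on the affine pieces, then for suitable $A$ and $c$,

$$-f(u,\mu)=\min_y\big\{\langle u,Ay\rangle+\mathbb E_\mu[c(\omega)^\top y]\big\}.$$

This is the dual function of a linear program with the worst-case risk measure and coupling constraints $Ay=0$. These constraints are general. We do not claim the lower bound for the special case of nonanticipativity constraints.

## 8 Conclusions

We asked what it costs to combine methods designed for separate blocks of variables. For cutting plane methods the worst-case answer is $D\min\{D,V/\delta\}^{1/3}$ steps, up to logarithmic factors and a constant factor in the accuracy. For blocks of comparable difficulty this is polynomially less than the cost of nesting. It is also polynomially more than the sum of the costs, so a proof of an additive bound has to use more about the blocks than their separate complexities.

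Three questions remain. For deterministic convex minimization the exponent lies between $7/6$ and $4/3$. Theorem 11 does not cover randomized methods. Finally, the method of Theorem 7 is obtained by duality, and we do not know whether its steps can be computed efficiently from the block methods.

## References

[1] P. Auer and P. M. Long, *Structural results about on-line learning models with and without queries*, Machine Learning **36** (1999), 147–181.

[2] K. Ball, *An elementary introduction to modern convex geometry*, Flavors of Geometry, Cambridge Univ. Press, 1997, pp. 1–58.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT, 2009.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655, 2019.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687, 2026.

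[6] R. A. Collado, D. Papp, and A. Ruszczyński, *Scenario decomposition of risk-averse two stage stochastic programming problems*, RUTCOR Research Report RRR 2-2012, 2012.

[7] T. M. Cover and J. A. Thomas, *Elements of information theory*, 2nd ed., Wiley, 2006.

[8] R. A. DeVore, *Deterministic constructions of compressed sensing matrices*, J. Complexity **23** (2007), 918–925.

[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[10] I. Fomin and A. V. Gasnikov, *Saddle-point problems with a low-dimensional block do not need accurate inner solves*, arXiv:2609.32441, 2026.

[11] A. Gasnikov, D. Kovalev, and G. Malinovsky, *An optimal algorithm for strongly convex min-min optimization*, arXiv:2212.14439.

[12] E. Gladin, M. Alkousa, and A. Gasnikov, *On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other*, arXiv:2102.00584, 2021.

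[13] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[14] S. Hanneke, R. Livni, and S. Moran, *Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games*, Proc. COLT, 2021.

[15] V. A. Kaimanovich and A. M. Vershik, *Random walks on discrete groups: boundary and entropy*, Ann. Probab. **11** (1983), 457–490.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[18] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.
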